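# Asymptotic Optimality of the General Multistage Test Without Rate Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The General Multistage Test of Xing and Fellouris attains the optimal expected sample size, to first order and under both hypotheses, however asymmetrically the two error probabilities tend to zero. As a consequence, it is asymptotically optimal for high-dimensional signal recovery without sparsity conditions. A short, self-contained proof of both results is given, for the same test and under the same assumptions. The original proof builds on two large-deviation rate functions and on a threshold that balances them. Here, all acceptance stages are compared with tests that share one fixed threshold, and only Markov's inequality is needed to analyze these. Two further uses of Markov's inequality give the high-dimensional result, for classical and generalized familywise error control at once and at all error levels. The argument also covers the known extensions to non-iid data and composite hypotheses.

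**Index Terms:** multistage test, binary testing, signal recovery, asymptotic optimality, Markov's inequality

## I. Introduction

A multistage test looks at the data only a few times, and a basic question is whether it can be as efficient as Wald's fully sequential test [1]. For two simple hypotheses, Lorden [2] showed that three stages suffice to first order when the logarithms of the two error probabilities are comparable. This restriction was weakened in [3]. It was removed by Xing and Fellouris [4], whose *General Multistage Test* (GMT) adapts its number of stages to the asymmetry of the error probabilities. They applied this result to a signal recovery problem that extends the one of Malloy and Nowak [5], and obtained asymptotic optimality without the sparsity required in [5].

Our first aim is a simpler proof of the optimality of the GMT [4, Theorem IV.1]. The proof in [4], which is the only one we know of, introduces the Legendre transforms of two cumulant generating functions and quotes their continuity, monotonicity and boundary values. It then inverts their ratio to find a balancing threshold. This gives a bound on the size of a fixed-sample-size test, from which a generalized Stein lemma and a bound through the Chernoff information are derived.

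We dispense with all of these steps. Let $I_0$ be the Kullback–Leibler divergence under the null hypothesis, fix $J<I_0$, and compare the average log-likelihood ratio with $-J$ *at every sample size*. The type-II error probability then decays with exponent $J$, and the type-I error probability decays with some positive exponent, whose value never matters. This one comparison handles the first stage, the intermediate stages and the last stage. The matching lower bound comes from taking $J$ slightly above $I_0$, so no property of Wald's test is needed.

Our second aim is to shorten the passage to high dimensions [4, Corollaries VI.2.1 and VI.3.1]. In [4], classical and generalized familywise error control are treated separately. The latter relies on estimates of binomial coefficients and on the location of the binomial median, and requires error levels below $1/2$. We treat both together, at all levels, by applying Markov's inequality to a number of successes and to a waiting time.

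Several ingredients are borrowed. The exponential Markov inequality is Chernoff's [6]. Bounding the first-stage error by Markov's inequality, at a threshold near $-I_0$, is Lorden's device [2], and a related two-phase test appears in [7]. The lower bound uses the standard change of measure, as in [8, Lemma 3.4.7] and [9, Lemma 3.4.1]. From [4] we retain the summation over stages and the distinction of two cases for the last stage. A fixed-threshold bound, written with rate functions, also occurs there as a step toward Theorem II.1, and finer bounds on fixed sample sizes can be found in [10], [11]. Our contribution is to show that the crudest bound of this kind already gives the full theorem.

Section II contains two lemmas on binary testing, Section III the main theorem, and Section IV its high-dimensional version. Section V treats extensions and Section VI concludes. The proofs are in Appendices A–C.

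We write $\mathbb N=\{1,2,\dots\}$ and $[n]=\{1,\dots,n\}$, with $[0]=\emptyset$. Empty sums are zero, and $\vee$ and $\wedge$ denote maximum and minimum. For positive quantities, $x\sim y$, $x\lesssim y$ and $x\ll y$ mean $x/y\to1$, $\limsup x/y\le1$ and $x/y\to0$, respectively. Results of [4] are numbered as in its arXiv version.

## II. Binary Testing

### A. Problem formulation

Let $X_1,X_2,\dots$ be iid, with density $f_0$ under $H_0$ and $f_1$ under $H_1$. Write $\mathsf P_i$ and $\mathsf E_i$ for probability and expectation under $H_i$, and set

$$\mathcal F_n=\sigma(X_1,\dots,X_n),\qquad \Lambda_n=\sum_{k=1}^n\log\frac{f_1(X_k)}{f_0(X_k)},\qquad \bar\Lambda_n=\frac{\Lambda_n}{n}.$$

As in [4], we assume only that

$$I_0\equiv-\mathsf E_0[\Lambda_1]\in(0,\infty),\qquad I_1\equiv\mathsf E_1[\Lambda_1]\in(0,\infty).\tag{1}$$

The two measures are then equivalent on $\mathcal F_n$, and

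$$d\mathsf P_1=e^{\Lambda_n}\,d\mathsf P_0\quad\text{on }\mathcal F_n.\tag{2}$$

A *test* $(T,D)$ consists of a stopping time $T$ and an $\mathcal F_T$-measurable decision $D\in\{0,1\}$. For $\alpha,\beta\in(0,1)$, let $\mathcal E(\alpha,\beta)$ be the class of tests with $\mathsf P_0(D=1)\le\alpha$ and $\mathsf P_1(D=0)\le\beta$, and let

$$\mathcal L_i(\alpha,\beta)=\inf_{(T,D)\in\mathcal E(\alpha,\beta)}\mathsf E_i[T],\qquad i\in\{0,1\}.$$

Throughout, "$\alpha,\beta\to0$" places no restriction on the relative rates. The following lower bound is classical.

**Lemma II.1.** *As $\alpha,\beta\to0$,*

$$\frac{|\log\beta|}{I_0}\lesssim\mathcal L_0(\alpha,\beta),\qquad \frac{|\log\alpha|}{I_1}\lesssim\mathcal L_1(\alpha,\beta).$$

*Proof:* See Appendix A.

### B. The fixed-sample-size test

For $x,y\in(0,1)$, let $n^*(x,y)$ be the least $n\in\mathbb N$ for which some $c\in\mathbb R$ satisfies

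$$\mathsf P_0(\bar\Lambda_n>c)\le x\quad\text{and}\quad\mathsf P_1(\bar\Lambda_n\le c)\le y.\tag{3}$$

Clearly, $n^*$ is non-increasing in each argument. The next lemma shows that it is finite, and is the only estimate of $n^*$ that we use.

**Lemma II.2.** *For every $J\in(0,I_0)$ there is an $r\in(0,J]$ such that*

$$n^*(x,y)\le\left\lceil\frac{|\log x|}{r}\vee\frac{|\log y|}{J}\right\rceil\qquad\text{for all }x,y\in(0,1).\tag{4}$$

*For $J\in(0,I_1)$, the same statement holds with $x$ and $y$ interchanged on the right-hand side.*

*Proof:* See Appendix A.

Let $c^*(x,y)$ be the least $c$ that satisfies (3) with $n=n^*(x,y)$, and write $\mathsf{FSST}(x,y)=(n^*(x,y),c^*(x,y))$. This threshold exists: the first condition in (3) holds on a closed half-line, and the second is preserved when $c$ decreases. Thus,

$$c^*(x,y)=\min\{c:\mathsf P_0(\bar\Lambda_{n^*(x,y)}>c)\le x\}.\tag{5}$$

## III. The General Multistage Test

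### A. Description

We recall the design in [4, Theorem IV.1]. Put $a=\alpha/4$ and $b=\beta/4$, and define

$$\begin{aligned}
K_0&=\max\{j\in\mathbb N:\ n^*(b^j,b^j)\le n^*(a,b)\ \text{ and }\ b^j\ge3a\},\\
K_1&=\max\{j\in\mathbb N:\ n^*(a^j,a^j)\le n^*(a,b)\ \text{ and }\ a^j\ge3b\},
\end{aligned}\tag{6}$$

where $\max\emptyset=0$. There are two free parameters,

$$\gamma_{0,0}\in(3a\vee b,\,1),\qquad\gamma_{1,0}\in(a\vee3b,\,1),\tag{7}$$

and we call values in these intervals *admissible*. For $j\in\mathbb N$, set $\gamma_{0,j}=b^j$ and $\gamma_{1,j}=a^j$. The sample sizes and thresholds are $(N,C)=\mathsf{FSST}(a,b)$ and

$$\begin{aligned}
(N_{0,0},C_{0,0})&=\mathsf{FSST}\Big(\gamma_{0,0},\ 3b-\sum_{j=1}^{K_0}b^j\Big),&(N_{0,j},C_{0,j})&=\mathsf{FSST}(b^j,b^j),\quad j\in[K_0],\\
(N_{1,0},C_{1,0})&=\mathsf{FSST}\Big(3a-\sum_{j=1}^{K_1}a^j,\ \gamma_{1,0}\Big),&(N_{1,j},C_{1,j})&=\mathsf{FSST}(a^j,a^j),\quad j\in[K_1].
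\end{aligned}\tag{8}$$

The GMT, denoted by $(\widehat T,\widehat D)$, stops at the first time one of the following rules applies:

- At a time $N_{0,j}<N$, where $0\le j\le K_0$, it accepts $H_0$ if $\bar\Lambda_{N_{0,j}}\le C_{0,j}$.
- At a time $N_{1,j}<N$, where $0\le j\le K_1$, it rejects $H_0$ if $\bar\Lambda_{N_{1,j}}>C_{1,j}$.
- At time $N$, it rejects $H_0$ if $\bar\Lambda_N>C$ and accepts it otherwise.

### B. Error control

With the convention $N_{i,K_i+1}=N$, define

$$U_i(\gamma_{i,0})=N_{i,0}+\sum_{j=1}^{K_i+1}\gamma_{i,j-1}\,N_{i,j},\qquad i\in\{0,1\}.\tag{9}$$

These are the expressions (48) and (49) of [4]. The next proposition collects the elementary properties of the design from [4, Propositions IV.1 and IV.2].

**Proposition III.1.** *For admissible parameters, $N_{i,0}\le\dots\le N_{i,K_i}\le N$, and the rules for accepting and rejecting never conflict. Moreover, $(\widehat T,\widehat D)\in\mathcal E(\alpha,\beta)$ and $\mathsf E_i[\widehat T]\le U_i(\gamma_{i,0})$ for $i\in\{0,1\}$.*

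*Proof:* See Appendix B.

### C. Asymptotic optimality

**Theorem III.1.** *Assume (1). Let the admissible parameters $\gamma_{0,0}$ and $\gamma_{1,0}$ be selected, as functions of $\alpha$ and $\beta$, in either of the following ways.*

*(i) As $\alpha,\beta\to0$, both tend to $0$, with $|\log\gamma_{0,0}|\ll|\log\beta|$ and $|\log\gamma_{1,0}|\ll|\log\alpha|$.*

*(ii) Each $\gamma_{i,0}$ minimizes $U_i$ over its interval in (7), or comes within $1$ of the infimum.*

*Then, as $\alpha,\beta\to0$ at arbitrary rates,*

$$\mathsf E_0[\widehat T]\sim\mathcal L_0(\alpha,\beta)\sim\frac{|\log\beta|}{I_0},\qquad \mathsf E_1[\widehat T]\sim\mathcal L_1(\alpha,\beta)\sim\frac{|\log\alpha|}{I_1}.$$

*Proof:* See Appendix B.

**Remark:** (i) The proof rests on one inequality. With $J$ and $r$ as in (4) and $B=|\log b|$, every admissible $\gamma$ satisfies

$$U_0(\gamma)\le\left\lceil\frac{|\log\gamma|}{r}\vee\frac BJ\right\rceil+7\gamma\left\lceil\frac Br\right\rceil.\tag{10}$$

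The right-hand side does not involve $\alpha$, which is why the relative rates are irrelevant.

(ii) The tolerance in selection (ii) covers the case where the infimum over the open interval is not attained.

## IV. High-Dimensional Testing

Consider $m$ independent iid streams. Each is a *noise*, with density $f_0$, or a *signal*, with density $f_1$. The number of signals, $s$, is known only to satisfy $l_m\le s\le u_m$, where $0\le l_m\le u_m\le m$. One and the same test $(T,D)$ is applied to each stream separately. The expected sample size, averaged over the streams, is therefore $\mathsf E_{s/m}[T]$, where $\mathsf E_\pi=(1-\pi)\mathsf E_0+\pi\mathsf E_1$.

Fix integers $1\le\kappa_m\le m-l_m$ and $1\le\iota_m\le u_m$. Let $\mathcal E_m(\alpha,\beta)$ consist of the tests for which, whatever the set of signals with size in $[l_m,u_m]$,

- the probability of $\kappa_m$ or more type-I errors is at most $\alpha$, and
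- the probability of $\iota_m$ or more type-II errors is at most $\beta$.

This is generalized familywise error control [12]. Classical familywise error control is the case $\kappa_m=\iota_m=1$.

For $1\le k\le n$, the probability $\mathsf B(n,p;k)$ that a Binomial$(n,p)$ variable is at least $k$ increases strictly and continuously from $0$ to $1$ in $p$. We may therefore define $\alpha_m,\beta_m\in(0,1)$ by

$$\mathsf B(m-l_m,\alpha_m;\kappa_m)=\alpha,\qquad\mathsf B(u_m,\beta_m;\iota_m)=\beta.\tag{11}$$

**Theorem IV.1.** *Assume (1), fix $\alpha,\beta\in(0,1)$, and suppose that $u_m/\iota_m\to\infty$ and $(m-l_m)/\kappa_m\to\infty$ as $m\to\infty$. Let $(\widehat T_m,\widehat D_m)$ be the GMT of Theorem III.1 at the levels $\alpha_m,\beta_m$. Then it belongs to $\mathcal E_m(\alpha,\beta)$ and, uniformly in $s\in\{l_m,\dots,u_m\}$,*

$$\mathsf E_{s/m}[\widehat T_m]\sim\inf_{(T,D)\in\mathcal E_m(\alpha,\beta)}\mathsf E_{s/m}[T]\sim\Big(1-\frac sm\Big)\frac{\log(u_m/\iota_m)}{I_0}+\frac sm\,\frac{\log\big((m-l_m)/\kappa_m\big)}{I_1}.$$

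*Proof:* See Appendix C.

**Remark:** This contains the assertions about the GMT in [4, Corollaries VI.2.1 and VI.3.1], as well as the formulas for the optimal performance in [4, Theorems VI.2(i) and VI.3(i)]. The condition $\alpha,\beta<1/2$, imposed there for generalized error control, is not needed.

## V. Generalizations

The two extensions in [4, Section VIII] follow for the GMT from the same proof.

### A. Non-iid data

Let $\mathsf P_0$ and $\mathsf P_1$ be any measures that are equivalent on every $\mathcal F_n$, and define $\Lambda_n$ by (2). Suppose that, for some $I_0,I_1\in(0,\infty)$, $\bar\Lambda_n$ converges in probability to $-I_0$ under $\mathsf P_0$ and to $I_1$ under $\mathsf P_1$. Suppose also that, for every $\epsilon>0$,

$$\limsup_n\frac1n\log\mathsf P_0(\bar\Lambda_n>-I_0+\epsilon)<0,\qquad\limsup_n\frac1n\log\mathsf P_1(\bar\Lambda_n\le I_1-\epsilon)<0.$$

The conditions of [4, Section VIII-A] imply these.

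The proof of Lemma II.1 is unchanged. The two inequalities in (13) below hold for all $n$ beyond some $n_0=n_0(J)$, so (4) holds once its right-hand side is replaced by its maximum with $n_0$. Every upper bound on $n^*$ in the proof of (10) is at least $B/J$, which exceeds $n_0$ for small $\beta$. The same applies under $H_1$ for small $\alpha$. Hence Theorems III.1 and IV.1 remain valid.

### B. Composite hypotheses

In a one-parameter exponential family with natural parameter $\theta$, consider testing $\theta\le\theta_0$ against $\theta\ge\theta_1$, where $\theta_0<\theta_1$ are interior points of the parameter space. Apply the GMT designed for $\theta_0$ against $\theta_1$.

By the monotone likelihood ratio property, $\mathsf P_\theta(\bar\Lambda_n>c)$ is non-decreasing in $\theta$. The error bounds and the bounds $U_i$ in Proposition III.1 are derived only from such probabilities and their complements, so they hold throughout the corresponding hypotheses. Conversely, Lemma II.1 applies to every test that controls the two maximal error probabilities. The GMT therefore attains, to first order, the optimal worst-case expected sample size under each hypothesis.

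## VI. Conclusions and Open Problems

The optimality of the GMT, in one and in many dimensions, follows from the likelihood ratio identity, the weak law of large numbers and Markov's inequality. We have not revisited the other results of [4], which concern competing tests and second-order bounds in the Gaussian case. It would be interesting to know whether an argument of this kind applies to stage sizes that depend on the data. This is the setting of the problem raised in [4] of attaining optimality at every parameter value of a composite hypothesis, at arbitrary rates.

## Appendix

### A. Proofs for binary testing

*Proof of Lemma II.1:* Fix $\epsilon>0$ and let $n=\lfloor|\log\beta|/(I_0+2\epsilon)\rfloor$. For any $(T,D)\in\mathcal E(\alpha,\beta)$, the event $\{T\le n,\,D=0\}$ lies in $\mathcal F_n$ and has $\mathsf P_1$-probability at most $\beta$. Hence, by (2),

$$\mathsf P_0(T\le n)\le\alpha+\beta e^{n(I_0+\epsilon)}+\mathsf P_0(\bar\Lambda_n<-I_0-\epsilon).\tag{12}$$

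The right-hand side does not depend on the test. It tends to $0$, by the choice of $n$ and the weak law of large numbers. Since $\mathsf E_0[T]\ge n\,\mathsf P_0(T>n)$, letting $\epsilon\downarrow0$ gives the first claim. The second is symmetric. ∎

*Proof of Lemma II.2:* Let $\varphi(t)=\mathsf E_0[e^{t(\Lambda_1+J)}]$, which is finite on $[0,1]$ by (2). By monotone convergence, $(\varphi(t)-1)/t\to J-I_0<0$ as $t\downarrow0$. We can therefore choose $t\in(0,1]$ and $r\in(0,J]$ with $\varphi(t)\le e^{-r}$. Markov's inequality gives

$$\mathsf P_0(\bar\Lambda_n>-J)\le\varphi(t)^n\le e^{-nr},\qquad\mathsf P_1(\bar\Lambda_n\le-J)\le e^{-nJ}\,\mathsf E_1[e^{-\Lambda_n}]=e^{-nJ}.\tag{13}$$

Thus (3) holds with $c=-J$ when $n$ is the right-hand side of (4). For the second statement, exchange the hypotheses and use $c=J$. Markov's inequality applies equally to strict and weak inequalities. ∎

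### B. Proofs for the General Multistage Test

*Proof of Proposition III.1:* Since $b<1/4$, we have $b<3b-\sum_{j=1}^{K_0}b^j\le3b$, and likewise for $a$. The ordering of the sample sizes then follows from (6), (7) and the monotonicity of $n^*$. In (8), the first argument of $\mathsf{FSST}$ is at least $3a$ at every opportunity to accept, and at most $3a$ at every opportunity to reject. So, by (5), an acceptance threshold never exceeds a rejection threshold used at the same time.

By the union bound,

$$\mathsf P_1(\widehat D=0)\le\Big(3b-\sum_{j=1}^{K_0}b^j\Big)+\sum_{j=1}^{K_0}b^j+b=\beta.$$

Finally, if $j$ is the first index with $\bar\Lambda_{N_{0,j}}\le C_{0,j}$, or $j=K_0+1$ when there is none, then $\widehat T\le N_{0,j}$. Therefore,

$$\widehat T\le N_{0,0}+\sum_{j=1}^{K_0+1}N_{0,j}\,\mathbf 1\{\bar\Lambda_{N_{0,j-1}}>C_{0,j-1}\},$$

and taking expectations gives $\mathsf E_0[\widehat T]\le U_0(\gamma_{0,0})$. The bounds on $\mathsf P_0(\widehat D=1)$ and $\mathsf E_1[\widehat T]$ are symmetric. ∎

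*Proof of Theorem III.1:* We treat $H_0$. For $H_1$, exchange $a$ and $b$ and use the second statement of Lemma II.2. Write $K=K_0$ and $B=|\log b|\sim|\log\beta|$. By Lemma II.1 and Proposition III.1, it suffices to show that $U_0(\gamma_{0,0})\lesssim B/I_0$.

Fix $J\in(0,I_0)$, take $r$ from Lemma II.2, and let $M=\lceil B/r\rceil$. Since $r\le J$, (4) gives, for every $j\in\mathbb N$,

$$n^*(x,y)\le jM\quad\text{whenever }x,y\ge b^j.\tag{14}$$

In particular, $N_{0,j}\le jM$ for $j\in[K]$. Next, $K+1$ violates one of the two conditions in (6), so either $N<n^*(b^{K+1},b^{K+1})$ or $a>b^{K+1}/3>b^{K+2}$. In both cases, (14) gives $N=n^*(a,b)\le(K+2)M$.

Thus $N_{0,j}\le(j+1)M$ for all $j\in[K+1]$. For any admissible $\gamma$ we have $b<\gamma\wedge\frac14$, and so

$$U_0(\gamma)\le n^*(\gamma,b)+M\Big(2\gamma+b\sum_{j\ge2}(j+1)4^{2-j}\Big)\le n^*(\gamma,b)+7\gamma M,$$

because the series equals $40/9$. Together with (4), this proves (10).

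Under selection (i), the first term in (10) eventually equals $\lceil B/J\rceil$ and the second is $o(B)$. Hence $U_0(\gamma_{0,0})\lesssim B/J$, and we let $J\uparrow I_0$.

Under selection (ii), let $\gamma'=\alpha\vee B^{-1}$. This is admissible, since $\alpha>3a$ and $b=e^{-B}<B^{-1}<1$. It also satisfies (i), since $\gamma'\to0$ and $|\log\gamma'|\le\log B$. Therefore $U_0(\gamma_{0,0})\le U_0(\gamma')+1\lesssim B/I_0$. ∎

### C. Proof for the high-dimensional problem

*Proof of Theorem IV.1:* With $s$ signals, the numbers of type-I and type-II errors are Binomial$(m-s,\mathsf P_0(D=1))$ and Binomial$(s,\mathsf P_1(D=0))$. The worst cases are $s=l_m$ and $s=u_m$, respectively, so $\mathcal E_m(\alpha,\beta)=\mathcal E(\alpha_m,\beta_m)$ by (11).

Suppose that $\mathsf B(n,p;k)=q\in(0,1)$. In a sequence of Bernoulli$(p)$ trials, let $S$ be the number of successes among the first $n$, and let $W$ be the time of the $k$th success. Their means are $np$ and $k/p$, and $\{S<k\}=\{W>n\}$. Markov's inequality for $S$ and for $W$ gives $q\le np/k$ and $1-q\le k/(np)$, that is,

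$$q\,\frac kn\le p\le\frac1{1-q}\,\frac kn.$$

Applied to (11), this shows that $\alpha_m,\beta_m\to0$, with

$$|\log\alpha_m|\sim\log\frac{m-l_m}{\kappa_m},\qquad|\log\beta_m|\sim\log\frac{u_m}{\iota_m}.\tag{15}$$

Finally, for every $\pi\in[0,1]$,

$$(1-\pi)\mathcal L_0(\alpha_m,\beta_m)+\pi\mathcal L_1(\alpha_m,\beta_m)\le\inf_{(T,D)\in\mathcal E_m(\alpha,\beta)}\mathsf E_\pi[T]\le(1-\pi)\mathsf E_0[\widehat T_m]+\pi\mathsf E_1[\widehat T_m].$$

By Theorem III.1 and (15), the coefficients of $1-\pi$ on both sides are asymptotic to $\log(u_m/\iota_m)/I_0$, and those of $\pi$ are asymptotic to $\log((m-l_m)/\kappa_m)/I_1$. These coefficients do not depend on $\pi$, so the approximation is uniform in $\pi=s/m$. ∎
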